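# The Price of Translating Between Proof Rules for Almost-Sure Termination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Majumdar and Sathiyanarayana proved three rules complete for almost-sure termination under discrete probabilistic choice and bounded nondeterminism. The rules ask, respectively, for a single supermartingale, a supermartingale paired with a variant, and a family of stochastic invariant indicators. They are interchangeable when certificates may use all of arithmetic. We ask whether they remain so in the languages of closed-form certificates, which we model as o-minimal expansions of the real field. We show that the rules form a chain, and we determine what closes each gap. The first two rules prove the same programs if and only if the language defines the exponential. Now consider proofs in the third rule that are semialgebraic over the rationals, invariant included. For integer programs, or after adding a step counter, all such proofs can be converted to the second rule if and only if the language defines an unbounded function $L$ with $L(2^x)=O(L(x))$. With rational variables and no auxiliary variables, no o-minimal language suffices. All our translations are explicit formulas.

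## 1 Introduction

A probabilistic program is *almost-surely terminating* (AST) if it halts with probability one under every scheduler. Majumdar and Sathiyanarayana [1] established the relative completeness of three proof rules for AST. We name the rules after the shape of their certificates.

- The *single* rule, due to McIver et al. [2], asks for one supermartingale $W$ that also makes progress.
- The *pair* rule asks for a supermartingale $V$ and a separate variant $U$.
- The *family* rule asks for a supermartingale and a bounded variant for each state.

The authors of [1] translate between these rules, and argue by example that pair certificates are simpler than single ones. Their assertion language cannot detect such a difference, since in arithmetic all three rules prove exactly the AST programs. The certificates that people write and tools search for are far more limited: they are built from polynomials, case distinctions, and sometimes exponentials and logarithms. This suggests a question. *If one rule has a closed-form certificate for a program, must the others have one too? If not, which functions are missing?*

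We take an assertion language to be an o-minimal expansion $\mathcal R$ of the real field. This covers the semialgebraic functions, with or without $\exp$ and $\ln$ [11, 13]. Write $\mathsf{Single}(\mathcal R)$, $\mathsf{Pair}(\mathcal R)$ and $\mathsf{Family}(\mathcal R)$ for the programs having a certificate of the respective kind whose functions are definable in $\mathcal R$. The supporting invariant may be arbitrary.

A *Tarski certificate* is one whose functions and invariant are semialgebraic over $\mathbb Q$, so that its validity is decidable. A *counter program* has integer initial values and updates with integer coefficients. A *superlogarithm* is a function $L$ with $L(x)\to\infty$ and $L(2^x)\le C\,L(x)$ for some $C$ and all large $x$.

**Theorem 1.1.** *For every o-minimal expansion $\mathcal R$ of the real field, $\mathsf{Single}(\mathcal R)\subseteq\mathsf{Pair}(\mathcal R)\subseteq\mathsf{Family}(\mathcal R)$. Moreover:*

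1. *$\mathsf{Single}(\mathcal R)=\mathsf{Pair}(\mathcal R)$ if and only if $\mathcal R$ defines $\exp$.*
2. *The following are equivalent.*
   - *(a) $\mathcal R$ defines a superlogarithm.*
   - *(b) Every counter program with a Tarski family certificate is in $\mathsf{Pair}(\mathcal R)$.*
   - *(c) Every program with a Tarski family certificate is in $\mathsf{Pair}(\mathcal R)$ after a step counter is added.*
3. *$\mathsf{Pair}(\mathcal R)\ne\mathsf{Family}(\mathcal R)$. One program, with affine updates and finite expected running time, has a Tarski family certificate and lies in $\mathsf{Pair}(\mathcal R)$ for no $\mathcal R$.*

*From Two Functions to One.* The translation in [1, Appendix A] starts from a supermartingale with finite sublevel sets and makes it injective by infinitely many perturbations. We give one formula that works for every pair certificate. When the variant decreases with probability at least a constant $\epsilon$, it is enough to take
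$$W=V+1-(\epsilon/2)^U .$$
A program that waits for a long run of heads shows that the exponential cannot be avoided.

*From a Family to Two Functions.* Each member of a family certifies progress near one state. We glue the members together by a weighted infimum. The weights must be unbounded, yet nearly equal on overlapping members, and a superlogarithm provides such weights. For rational programs there is a second obstruction: a dense set of slow states can force $V$ to be unbounded on every arc of a circle.

*Other Related Work.* The pair rule descends from the recurrence criterion of Mertens, Samuel-Cahn and Zamir [16], and the family rule uses the indicators of Chatterjee et al. [3]. The pair rule has since been carried to general state spaces [8] and used for ω-regular properties [7]. Kura and Unno [6] compare supermartingale rules for such properties by their semantic strength. Closest to our question, Kordabad et al. [5] exhibit systems that reach a target almost surely but have no polynomial drift function. That work shows one template to be incomplete for one rule. We compare complete rules with each other, over all o-minimal languages.

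We borrow three ideas. Both our translations produce the antitone ranking functions of Kenyon-Roberts and Ong [4]. Correcting a weak Lyapunov function by an auxiliary one is known in control theory as Matrosov strictification [9]. Dense rotations are a familiar obstruction to o-minimal invariants of linear loops [10].

Neither the real exponential field nor its expansion by restricted analytic functions defines a superlogarithm, since both are exponentially bounded [14]. A recent preprint [15] constructs an o-minimal structure defining an Abel function of the exponential, so that condition 2(a) can be met. None of our proofs depends on it.

*Contributions.*

1. We give explicit translations into the single rule from the pair rule and, under the hypotheses of Theorem 1.1(2), from the family rule.
2. We prove that the functions used by these translations, the exponential and a superlogarithm, are necessary. This remains true if certificates may use ghost variables.
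3. We separate the family rule from the other two in every o-minimal language, for certificates over the program's own variables.

## 2 Probabilistic Programs and Their Certificates

### 2.1 Syntax and Semantics

A *program* has finitely many locations, including a terminal location $\mathsf{out}$, finitely many variables with rational initial values, and finitely many commands. A command has a source location, a guard, and finitely many branches. The guard is a Boolean combination of polynomial inequalities. A branch has a probability, given by a rational function, together with a target location and a simultaneous polynomial update. All coefficients are rational.

This is the model of [1], with two conveniences. A coin flip and an update may share a step, and commands also act on real valuations, as they do when a solver checks a certificate.

A *state* is a location with a real valuation. It is *terminal* if its location is $\mathsf{out}$. We assume that every other state $\sigma$ enables some command, and that each enabled command yields a probability distribution $\mu$ on states. We call $\mu$ a *move* of $\sigma$, and the states in its support *successors*. A scheduler chooses the moves. An *invariant* is a set of states that contains the initial state and is closed under successors.

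The *unfolding* of a program is the system whose states are the finite paths from the initial state. A *ghost variable*, such as a step counter, has no influence on the original program, and its value is a function of the path. A certificate that uses ghost variables therefore gives a certificate for the unfolding.

In listings, `A ⊕q B` runs `A` with probability $q$ and `B` otherwise. The location is unchanged unless a `goto` is given.

### 2.2 Three Proof Rules

Each rule operates on an invariant $\mathsf{Inv}$. A *supermartingale* is a function $f:\mathsf{Inv}\to[0,\infty)$ with $\mathbb E_\mu f\le f(\sigma)$ for every non-terminal $\sigma\in\mathsf{Inv}$ and every move $\mu$ of $\sigma$. The conditions below range over the same $\sigma$ and $\mu$. *Antitone* means non-increasing.

> **Proof Rule 2.1 (Single; [2], [1, Rule 3.3]).** A certificate consists of a supermartingale $W$ vanishing exactly at terminal states, and antitone functions $p:(0,\infty)\to(0,1]$ and $d:(0,\infty)\to(0,\infty)$, such that
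> $$\mu\big[W\le W(\sigma)-d(W(\sigma))\big]\ge p(W(\sigma)).$$

> **Proof Rule 2.2 (Pair; [1, Rule 3.2]).** A certificate consists of a supermartingale $V$ vanishing exactly at terminal states, a variant $U:\mathsf{Inv}\to[0,\infty)$ vanishing at terminal states, a non-decreasing $H:(0,\infty)\to[0,\infty)$, and an antitone $\epsilon:(0,\infty)\to(0,1]$, such that
> $$U(\sigma)\le H(V(\sigma)),\qquad \mu[U\le U(\sigma)-1]\ge\epsilon(V(\sigma)).$$

> **Proof Rule 2.3 (Family; [1, Rule 4.4]).** A certificate consists of a constant $\beta\in(0,1)$ and, for each $\tau\in\mathsf{Inv}$:
> 1. a supermartingale $S_\tau$ with $S_\tau(\tau)\le\beta$;
> 2. numbers $H_\tau\ge0$ and $\epsilon_\tau\in(0,1]$;
> 3. a variant $U_\tau:\mathsf{Inv}\to[0,H_\tau]$ that vanishes at terminal states and wherever $S_\tau\ge1$, and satisfies $\mu[U_\tau\le U_\tau(\sigma)-1]\ge\epsilon_\tau$ at all other $\sigma$.

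Our variants are real-valued because rounding is not definable in an o-minimal structure. Their integer parts are variants in the sense of [1].

Two observations will be used repeatedly. First, if a path from $\sigma$ to $\sigma'$ has probability $P$, then $f(\sigma')\le f(\sigma)/P$ for every supermartingale $f$. Second, in a pair certificate, $U(\sigma)\ge m$ whenever the next $m$ moves from $\sigma$ are deterministic.

**Lemma 2.4 (Ranking).** *Let $W:\mathsf{Inv}\to[0,\infty)$ vanish exactly at terminal states, and let $\delta$ be positive and antitone. Suppose that $\mathbb E_\mu W\le W(\sigma)-\delta(W(\sigma))$ for all non-terminal $\sigma$ and their moves $\mu$. Then $W$ is a single certificate with $d(w)=\delta(w)/2$ and $p(w)=\min\{1,\delta(w)/(2w)\}$.*

*Proof.* Put $w=W(\sigma)$ and $\delta=\delta(w)$, so that $w\ge\delta$. Let $P=\mu[W\le w-\delta/2]$. Then $w-\delta\ge\mathbb E_\mu W\ge(1-P)(w-\delta/2)$, which gives $P\ge\delta/(2w)$. ∎

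### 2.3 Assertion Languages

An expansion $\mathcal R$ of the real field is *o-minimal* if every definable subset of $\mathbb R$ is a finite union of points and intervals. Definitions may use real parameters. We need two classical facts about such $\mathcal R$.

- **Monotonicity theorem** [11]. For every definable function of one variable, removing finitely many points splits its domain into intervals on which it is continuous, and constant or strictly monotone.
- **Miller's dichotomy** [12]. Either every definable $f:\mathbb R\to\mathbb R$ satisfies $|f(x)|\le x^n$ for some $n$ and all large $x$, or $\mathcal R$ defines $\exp$.

A certificate is *definable* if each of its functions agrees on its domain with a function definable in $\mathcal R$. This includes $p,d,H$ and $\epsilon$. For a family, we require joint definability in $\tau$ and $\sigma$. Nothing is required of $\mathsf{Inv}$, which may for instance be the set of reachable states. In a *Tarski certificate*, the functions and the invariant are definable in the real field without parameters.

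**Lemma 2.5.** $\mathsf{Single}(\mathcal R)\subseteq\mathsf{Pair}(\mathcal R)\subseteq\mathsf{Family}(\mathcal R)$.

*Proof.* Given $(W,p,d)$, take $V=W$, $\epsilon=p$ and $H(r)=r/d(r)$. Let $U=W/d(W)$ at non-terminal states and $U=0$ elsewhere. If $W(\sigma)=w$ and $W(\sigma')\le w-d(w)$, then $U(\sigma')\le (w-d(w))/d(w)=U(\sigma)-1$, because $d$ is antitone.

Given $(V,U,H,\epsilon)$, put $r_\tau=2V(\tau)+1$. Take $\beta=1/2$, $S_\tau=V/r_\tau$, $H_\tau=H(r_\tau)$ and $\epsilon_\tau=\epsilon(r_\tau)$. Let $U_\tau$ equal $U$ where $V<r_\tau$, and $0$ elsewhere. ∎

Write $\exp_k$ for the $k$-fold iterate of $x\mapsto2^x$, and let $t_j=\exp_j(1)$.

**Lemma 2.6 (Towers).** *$\mathcal R$ defines a superlogarithm if and only if it defines a function $f$ with $f(t_j)\to\infty$ and $f(t_j)=O(C^j)$ for some $C\ge1$. In that case $\mathcal R$ defines $\exp$.*

*Proof.* A superlogarithm has both properties. Conversely, let $f$ have them. By the monotonicity theorem, $f$ is eventually continuous and strictly increasing. Its inverse takes the value $t_j$ at a point of size $O(C^j)$, so it is not polynomially bounded. Hence $\mathcal R$ defines $\exp$.

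The set $\{x: f(2^x)\le 2C f(x)\}$ is therefore definable. It contains infinitely many $t_j$, since otherwise $f(t_j)$ would grow at least like $(2C)^j$. By o-minimality it contains all large $x$. ∎

## 3 From Two Functions to One

### 3.1 Merging the Supermartingale and the Variant

Suppose first that $\epsilon$ is constant, and put $\theta=\epsilon/2$. With probability at least $2\theta$, the quantity $\theta^U$ is multiplied by at least $1/\theta$. Thus
$$\mathbb E_\mu\theta^U\ge2\theta^{U(\sigma)}.\tag{1}$$
It follows that $W=V+1-\theta^U$ falls in expectation by at least $\theta^{H(W)}$, and Lemma 2.4 applies.

In general the base $\theta$ must depend on $V$. A step that lowers $U$ may then raise $V$ so far that the gain is lost. We pay for such steps with the concavity of the logarithm.

**Lemma 3.1 (Merging).** *Let $(V,U,H,\epsilon)$ be a pair certificate. For $r>v\ge0$, put*
$$c_r(v)=\Big(\frac{r-v}{1+r}\Big)^2,\qquad\theta_r=\frac{\epsilon(r)}8 .$$
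*Define*
$$Y=\tfrac12\sup_{r>V}c_r(V)\,\theta_r^{\,U},\qquad F=1+\ln(1+V)-Y .$$
*Let $W$ equal $F$ at non-terminal states and $0$ at terminal states. Then $W$ satisfies the hypothesis of Lemma 2.4 with*
$$\delta(w)=\frac{(\epsilon(e^w)/8)^{H(e^w)}}{2(1+e^w)^2}.$$

*Proof.* Since $0<Y\le\frac12$, we have $F\ge\frac12+\ln(1+V)$ and $W\le F$. Fix a non-terminal $\sigma$ and a move $\mu$. Write $v=V(\sigma)$ and $u=U(\sigma)$, and note that $u\ge1$. For $s\ge0$, let
$$g(s)=\ln(1+v)+\frac{s-v}{1+v}-\ln(1+s)=\int_v^s\frac{y-v}{(1+v)(1+y)}\,dy\ \ge0 .$$
As $V$ is a supermartingale,
$$\mathbb E_\mu\ln(1+V)\le\ln(1+v)-\mathbb E_\mu\, g(V).\tag{2}$$

Fix $r>v$. We claim that every successor $\sigma'$ with $U(\sigma')\le u-1$ satisfies
$$g(V(\sigma'))+Y(\sigma')\ge\tfrac18\,c_r(v)\,\theta_r^{\,u-1}.$$
If $V(\sigma')\ge(v+r)/2$, integrating up to $(v+r)/2$ gives $g(V(\sigma'))\ge c_r(v)/8$. This suffices, because $\theta_r^{u-1}\le1$. Otherwise $c_r(V(\sigma'))\ge c_r(v)/4$, and $Y(\sigma')$ alone meets the bound.

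These successors have total probability at least $\epsilon(v)\ge8\theta_r$. Hence $\mathbb E_\mu[g(V)+Y]\ge c_r(v)\theta_r^u$. Taking the supremum over $r$ gives $\mathbb E_\mu[g(V)+Y]\ge2Y(\sigma)$. Together with (2),
$$\mathbb E_\mu W\le\mathbb E_\mu F\le1+\ln(1+v)-2Y(\sigma)=W(\sigma)-Y(\sigma).$$

Finally, the choice $r=v+1$ shows that $Y(\sigma)\ge\frac12(2+v)^{-2}\theta_{v+1}^{H(v)}$. This is at least $\delta(W(\sigma))$, because $v+1\le e^{W(\sigma)}$. The function $\delta$ is positive and antitone. ∎

The functions $W$ and $\delta$ are first-order definable from the given certificate and $\exp$. So $\mathsf{Pair}(\mathcal R)\subseteq\mathsf{Single}(\mathcal R)$ whenever $\mathcal R$ defines $\exp$.

### 3.2 The Exponential Is Necessary

The following program chooses $n$ and then waits for $n$ consecutive heads.

```
Program 1.   Start at a with n = k = 1.
a:  (n, k := 2n, 2k)  ⊕1/3  (goto b)
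b:  if k ≥ 1 then  (k := k − 1)  ⊕1/2  (k := n)  else goto out
```

On the invariant $n\ge1$, $0\le k\le n$, it has a pair certificate that is affine at each location. Take $(V,U)=(2n,\,k+2)$ at $a$ and $(V,U)=(n,\,k+1)$ at $b$, with $H(r)=r+2$ and $\epsilon=1/2$.

**Lemma 3.2.** *Each of the following implies that $\mathcal R$ defines $\exp$.*

1. *Program 1 has a single certificate in which $W$ is definable.*
2. *The unfolding of Program 1 has a single certificate in which $p$ and $d$ are definable.*

*Proof.* (1) Let $n=2^j$. The states $(b,n,k)$ with integer $0\le k\le n$ are reachable. Put $\Delta_k=W(b,n,n)-W(b,n,k)$. The supermartingale inequality at $(b,n,k)$ says that $\Delta_k\le\Delta_{k-1}/2$ for $1\le k\le n$.

The only successor of $(b,n,n)$ other than itself is $(b,n,n-1)$, so the progress condition gives $\Delta_{n-1}>0$. Therefore
$$0<\Delta_{n-1}\le2^{1-n}\Delta_0\le2^{1-n}\,W(b,n,n).$$
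Consider the definable function
$$x\mapsto\frac{W(b,x,x)}{W(b,x,x)-W(b,x,x-1)},$$
set to $0$ where the denominator vanishes. It is at least $2^{x-1}$ at every power of two. Miller's dichotomy applies.

(2) Let $w_0$ be the initial value of $W$, and put $r=3^{j+1}w_0$. The path $\pi$ that doubles $j$ times and then enters $b$ has probability $2\cdot3^{-j-1}$. Hence $W(\pi)\le r/2$.

Let $\varphi(w)=\max(r-w,0)^2$. For $w\le r$ and $w'\ge0$,
$$\varphi(w')\ge\varphi(w)-2(r-w)(w'-w)+\max(w-w',0)^2 .$$
So while $0<W\le r$, each step raises the expectation of $\varphi(W)$ by at least $p(r)d(r)^2$. Since $0\le\varphi(W)\le r^2$, the expected time from $\pi$ until $W=0$ or $W>r$ is at most
$$K(r)=\frac{r^2}{p(r)\,d(r)^2}.$$

By the maximal inequality for non-negative supermartingales, $W$ exceeds $r$ with probability at most $1/2$. By Markov's inequality, the run from $\pi$ therefore terminates within $4K(r)$ steps with probability at least $1/4$.

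Termination needs $2^j$ consecutive decrements, so a union bound shows that this probability is at most $4K(r)\,2^{-2^j}$. Thus $K(3^{j+1}w_0)\ge2^{2^j}/16$ for all $j$. The definable function $K$ is not polynomially bounded, and Miller's dichotomy applies again. ∎

Lemmas 2.5, 3.1 and 3.2 prove Theorem 1.1(1). By the second part of Lemma 3.2, ghost variables do not remove the need for $\exp$.

## 4 From a Family to Two Functions

### 4.1 Gluing Stochastic Invariant Indicators

We first treat families whose constants are controlled by a slowly changing measure of size.

**Lemma 4.1 (Gluing).** *Let $\mathcal R$ define a superlogarithm. Consider a program with a definable family certificate whose invariant $\mathsf{Inv}$ is also definable. Suppose there are a definable $N:\mathsf{Inv}\to[0,\infty)$ and an integer $k$ such that, for every reachable $\sigma$ and every successor $\sigma'$ of $\sigma$,*
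$$N(\sigma')\le N(\sigma)+1,\qquad \max\{H_\sigma,\,1/\epsilon_\sigma\}\le\exp_k(N(\sigma)).$$
*Then the program is in $\mathsf{Single}(\mathcal R)$.*

*Proof.* By Lemma 2.6, $\exp$ is definable.

*Local ranking functions.* Put $c=(1-\beta)/2$ and $q=\beta+3c/2$, so that $q<1$. For $\tau\in\mathsf{Inv}$, define
$$\theta_\tau=\frac{\epsilon_\tau}2,\qquad m_\tau=\frac{2(1+N(\tau))}{c\,\theta_\tau^{H_\tau}},\qquad R_\tau=S_\tau+c\big(1-\theta_\tau^{\,U_\tau}\big)+\frac N{m_\tau}.$$
The three summands of $R_\tau$ are non-negative, and $R_\tau(\tau)\le\beta+c+c/2=q$.

Let $\sigma$ be reachable and non-terminal, with $R_\tau(\sigma)<1$. Then $S_\tau(\sigma)<1$, so (1) holds for $U_\tau$ and $\theta_\tau$. Since $c\,\theta_\tau^{H_\tau}\ge2/m_\tau$, every move $\mu$ of $\sigma$ satisfies
$$\mathbb E_\mu R_\tau\le R_\tau(\sigma)-c\,\theta_\tau^{H_\tau}+\frac1{m_\tau}\le R_\tau(\sigma)-\frac1{m_\tau}.\tag{3}$$
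Also $N(\sigma)<m_\tau$, so every successor $\sigma'$ has $N(\sigma')\le m_\tau+1$. The hypothesis on $H_{\sigma'}$ and $\epsilon_{\sigma'}$ now bounds $m_{\sigma'}$ by a fixed expression in $m_\tau$, built from sums, products and powers. Hence there is an $\ell$, independent of $\tau$, $\sigma$ and $\sigma'$, with
$$m_{\sigma'}\le\exp_\ell(m_\tau).\tag{4}$$

*Weights.* Let $L$ be a definable superlogarithm. Choose $x_0>0$ and $C\ge1$ such that, on $[x_0,\infty)$, $L$ is positive and increasing and $L(2^x)\le C\,L(x)$. The function $L_0(x)=L(\max(x,x_0))/L(x_0)$ satisfies $L_0(2^x)\le C\,L_0(x)$ for all $x$.

Choose $\alpha>0$ with $C^{\ell\alpha}\le2/(1+q)$, and put $\lambda=L_0^\alpha$. Then $\lambda\ge1$ is non-decreasing and unbounded, and
$$(1+q)\,\lambda(\exp_\ell(x))\le2\lambda(x)\quad\text{for all }x.\tag{5}$$

*The certificate.* Set $W=0$ at terminal states. At other states, define
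$$W(\sigma)=\inf\big\{\lambda(m_\tau)\,(1+R_\tau(\sigma))\ :\ \tau\in\mathsf{Inv},\ R_\tau(\sigma)<1\big\}.$$
Call $\tau$ *admissible* for $\sigma$ if $R_\tau(\sigma)<1$. Since $\sigma$ is admissible for itself, $1\le W(\sigma)\le(1+q)\lambda(m_\sigma)$ at non-terminal $\sigma$.

Fix a reachable non-terminal $\sigma$, a move $\mu$, and an admissible $\tau$. We claim that every successor $\sigma'$ satisfies
$$W(\sigma')\le\lambda(m_\tau)(1+R_\tau(\sigma')).$$
This is immediate if $\sigma'$ is terminal or $R_\tau(\sigma')<1$. Otherwise, (4) and (5) give
$$W(\sigma')\le(1+q)\lambda(m_{\sigma'})\le2\lambda(m_\tau)\le\lambda(m_\tau)(1+R_\tau(\sigma')).$$
By the claim, (3) and $\lambda\ge1$,
$$\mathbb E_\mu W\le\lambda(m_\tau)(1+R_\tau(\sigma))-1/m_\tau .$$

For $w>0$, let $M(w)=\sup\{x:\lambda(x)\le w+1\}$. This function is finite, positive and non-decreasing. Any admissible $\tau$ whose term is within $1$ of the infimum has $m_\tau\le M(W(\sigma))$. Letting the terms approach the infimum, we obtain
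$$\mathbb E_\mu W\le W(\sigma)-1/M(W(\sigma)).$$
Both $W$ and $M$ are definable. Apply Lemma 2.4 with the reachable states as the invariant. ∎

For Tarski certificates, a suitable $N$ comes from the size of the numbers in a state.

**Lemma 4.2.** *In Theorem 1.1(2), condition (a) implies (b) and (c).*

*Proof.* Fix a program with a Tarski family certificate. For a rational state $\sigma$ with valuation $(a_1/a_0,\dots,a_n/a_0)$, where $a_0$ is the least common denominator, put $h(\sigma)=3+\max_{0\le i\le n}|a_i|$. We claim that some $D\ge2$ satisfies
$$h(\sigma')\le h(\sigma)^D,\qquad\max\{H_\sigma,1/\epsilon_\sigma\}\le h(\sigma)^D$$
for all reachable $\sigma$ and their successors $\sigma'$.

The first bound follows by clearing denominators in the updates. For the second, let $f$ be $\sigma\mapsto H_\sigma$ or $\sigma\mapsto1/\epsilon_\sigma$, at a fixed location. By quantifier elimination, the graph of $f$ is described by sign conditions on finitely many integer polynomials $P_i(\sigma,y)$.

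The value $f(\sigma)$ is a root of some $P_i(\sigma,\cdot)$ that is not identically zero. Otherwise all the signs would be constant for $y$ near $f(\sigma)$, and the graph would contain a vertical segment. After clearing denominators, this polynomial has integer coefficients bounded by a fixed power of $h(\sigma)$. Cauchy's bound on roots proves the claim.

For (b), reachable states are integral, so on them $h$ agrees with the semialgebraic function $\tilde h=3+\max(1,|x_1|,\dots,|x_n|)$. Take $N=\log_D\log_2\tilde h$.

For (c), add a step counter $t$, and keep the certificate unchanged on $\mathsf{Inv}\times[0,\infty)$. A state $\sigma$ reached from the initial state $\sigma_0$ in $t$ steps has $h(\sigma)\le h(\sigma_0)^{D^t}$. Take $N=t$.

In both cases Lemma 4.1 applies, and Lemma 2.5 gives a definable pair certificate. ∎

### 4.2 A Superlogarithm Is Necessary

Our two remaining programs have the same shape. Each flips a coin and, unless it terminates, runs a deterministic loop and starts again. Program 2 is a variant of the "long tail end" of [1], with exponentiation carried out by the loop.

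```
Program 2.   Start at a with x = y = 1.
a:  (goto out)  ⊕1/2  (y := 1; goto b)
b:  if x ≥ 1 then  x, y := x − 1, 2y  else (x := y; goto a)

Program 3.   Start at a with x = 1, y = z = 0.
a:  (goto out)  ⊕5/6  (x, y, z := (3x − 4y)/5, (4x + 3y)/5, 1; goto b)
b:  if 0 < y ≤ z then  z := z − y  else goto a
```

**Lemma 4.3.** *Programs 2 and 3 have Tarski family certificates.*

*Proof.* For Program 2, take the invariant $x,y\ge0$ and put $\rho=x$. For Program 3, take the invariant $z\ge0$, and put $\rho=z/y$ if $y>0$ and $\rho=0$ otherwise. In both programs, $\rho$ is non-negative and falls by $1$ on every step from $b$ to $b$.

Set $\beta=\epsilon_\tau=1/2$ and $H_\tau=\rho(\tau)+2$. Define $S_\tau$ and $U_\tau$ as follows.

| State | $S_\tau$ | $U_\tau$ |
|---|---|---|
| terminal | $0$ | $0$ |
| at $a$ | $1/2$ | $1$ |
| at $b$, with $\rho\le\rho(\tau)$ | $1/2$ | $\rho+2$ |
| at $b$, with $\rho>\rho(\tau)$ | $1$ | $0$ |

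Clearly $S_\tau(\tau)\le1/2$. A state in the second row moves to the first row with probability at least $1/2$. A state in the third row moves to the second row, or stays in the third with $\rho$ lowered by $1$. Since $S_\tau\le1$ everywhere, all conditions of Rule 2.3 hold. ∎

**Lemma 4.4.** *Each of the following implies that $\mathcal R$ defines a superlogarithm.*

1. *Program 2 has a pair certificate in which $V$ is definable.*
2. *The unfolding of Program 2 has a pair certificate in which $H$ is definable.*

*Proof.* The path that survives $j+1$ coin flips enters $b$ with $(x,y)=(t_j,1)$ and has probability $2^{-j-1}$. Let $v_j$ be the value of $V$ at this point. Then $v_j=O(2^j)$. The next $t_j$ moves are deterministic, so $H(v_j)\ge t_j$. As $H$ is finite and non-decreasing, $v_j\to\infty$.

In case (1), apply Lemma 2.6 to $f(x)=V(b,x,1)$.

In case (2), apply it to $f(x)=\inf\{r>0:H(r)\ge x\}$. This function satisfies $f(t_j)\le v_j$, and it tends to infinity because $H$ is finite and non-decreasing. ∎

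Program 2 is a counter program. So the first part of Lemma 4.4 shows that (b) implies (a), and the second part shows that (c) implies (a). This completes the proof of Theorem 1.1(2).

### 4.3 A Counterexample over the Rationals

Identify $(x,y)$ with $x+iy$, and put $\zeta=(3+4i)/5$. The $j$-th entry of Program 3 into $b$ is at the state $\sigma_j=(b,\zeta^j,1)$, and it occurs with probability $6^{-j}$. Write $y_j=\operatorname{Im}\zeta^j$. This is an integer multiple of $5^{-j}$, so the $j$-th loop runs at most $5^j$ times. The expected running time is therefore finite.

**Lemma 4.5.** *For every pair certificate of Program 3 and every open arc $I$ of the unit circle, the set $\{V(\sigma_j):\zeta^j\in I\}$ is unbounded.*

*Proof.* The path from $\sigma_j$ to $\sigma_{j+1}$ has probability $1/6$, so $V(\sigma_{j+1})\le6V(\sigma_j)$. If $y_j>0$, the next $\lfloor1/y_j\rfloor$ moves from $\sigma_j$ are deterministic, so $H(V(\sigma_j))\ge\lfloor1/y_j\rfloor$. Thus $V(\sigma_j)\to\infty$ along any sequence of indices on which $y_j\to0$ from above.

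The only roots of unity in $\mathbb Q(i)$ are $\pm1$ and $\pm i$. Hence the positive powers of $\zeta$ are dense in the circle, and so are the negative powers. Choose $m\ge1$ with $\zeta^{-m}\in I$. Then choose indices $j_s\ge1$ such that $\zeta^{j_s}\in I$ and $\zeta^{j_s}$ approaches $\zeta^{-m}$ from the counterclockwise side.

Now $y_{j_s+m}\to0$ from above, and therefore
$$V(\sigma_{j_s})\ge6^{-m}\,V(\sigma_{j_s+m})\to\infty .\qquad∎$$

Suppose $V$ were definable in an o-minimal structure. By the monotonicity theorem, the function $x\mapsto V(b,x,\sqrt{1-x^2},1)$ would be continuous on some non-degenerate compact subinterval of $(-1,1)$. It would then be bounded on an arc, contradicting Lemma 4.5. Together with Lemma 4.3, this proves Theorem 1.1(3).

## 5 Discussion: Choosing a Proof Rule

*Semialgebraic certificates.* In the real field, both inclusions of Theorem 1.1 are strict. Both are witnessed by counter programs with affine updates, and in both cases the stronger rule has a piecewise-affine certificate. So the family rule proves strictly the most programs, although its Tarski certificates are still decidable to check.

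*The long tail end.* Section 3.3 of [1] offers this example as evidence that pair certificates are simpler than single ones. Program 1 confirms that conclusion for semialgebraic certificates. The example itself does not separate the two rules in any o-minimal language. It reaches $x=t_j$ with probability of order $2^{-j}$, and then needs at least $t_j$ steps to terminate. As in Lemma 4.4, a definable $V$ yields a superlogarithm, and hence $\exp$. Lemma 3.1, which makes no use of the program's syntax, then supplies a definable single certificate as well.

*Scope.* Theorem 1.1(2) concerns Tarski family certificates. Lemma 4.1 extends its positive half to other definable families only under a growth bound on $H_\tau$ and $1/\epsilon_\tau$. Theorem 1.1(3) concerns certificates over the program's own variables, and part (2) shows that a step counter and a superlogarithm together remove that obstruction. We have not compared the three rules with lexicographic ones. In particular, we leave open whether every Tarski family certificate can be replaced by a finite lexicographic tuple of semialgebraic functions.

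## References

[1] R. Majumdar and V. R. Sathiyanarayana. Sound and complete proof rules for probabilistic termination. POPL 2025. arXiv:2404.19724.

[2] A. McIver, C. Morgan, B. L. Kaminski and J.-P. Katoen. A new proof rule for almost-sure termination. POPL 2018.

[3] K. Chatterjee, A. K. Goharshady, T. Meggendorfer and Đ. Žikelić. Sound and complete certificates for quantitative termination analysis of probabilistic programs. CAV 2022.

[4] A. Kenyon-Roberts and C.-H. L. Ong. Supermartingales, ranking functions and probabilistic lambda calculus. LICS 2021.

[5] A. B. Kordabad, R. Majumdar, H. J. Motwani and S. Soudjani. On certificates for almost sure reachability in stochastic systems. arXiv:2507.20194.

[6] S. Kura and H. Unno. A hierarchy of supermartingales for ω-regular verification. arXiv:2512.00270.

[7] A. Abate, M. Giacobbe, S. Ichtchenko and D. Roy. Complete ω-regular supermartingale certificates. arXiv:2605.21134.

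[8] M. Labbadi, R. Majumdar, V. R. Sathiyanarayana and S. Soudjani. Formal reasoning about performance models. arXiv:2609.37728.

[9] M. Malisoff and F. Mazenc. Constructions of strict Lyapunov functions for discrete time and hybrid time-varying systems. arXiv:math/0610210.

[10] S. Almagor, D. Chistikov, J. Ouaknine and J. Worrell. O-minimal invariants for linear loops. ICALP 2018.

[11] L. van den Dries. *Tame Topology and O-minimal Structures.* Cambridge University Press, 1998.

[12] C. Miller. Exponentiation is hard to avoid. *Proc. Amer. Math. Soc.* 122, 1994.

[13] A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.* 9, 1996.

[14] L. van den Dries and C. Miller. On the real exponential field with restricted analytic functions. *Israel J. Math.* 85, 1994.

[15] A transexponential o-minimal structure. Preprint, arXiv:2612.33644, 2026.

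[16] J.-F. Mertens, E. Samuel-Cahn and S. Zamir. Necessary and sufficient conditions for recurrence and transience of Markov chains, in terms of inequalities. *J. Appl. Probab.* 15, 1978.
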